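\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\let\hat\widehat
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\argmax}{\mathop{\mathrm{argmax}}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\Large\textbf{An Elementary Regret Analysis for\\ Stochastic Low-rank Tensor Bandits}}
\author{Claude}
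\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Low-rank tensor bandits model online decisions that combine several choices at once. The main theorem of Zhou, Hao, Wen, Zhang and Sun bounds the regret of their \texttt{tensor elimination} algorithm, using the theory of spectral tensor completion and several lemmas on spectral bandits. We give a short, self-contained proof. It has four steps and one elementary lemma on least squares, and it needs no spikiness condition and no minimum initialization length. The statement requires a correction: the exploration term lacks a power of the smallest singular value of the reward tensor. We show by example that the uncorrected bound is false, whatever the exploration length and subspace estimator, and that for order-three tensors our power is the smallest possible. The corrected theorem gives back the original bound under the normalization implicit in the original proof. It also gives the rate $\tilde{\cO}(p^{d/2}+p^{(d-1)/2}n^{1/2})$ for strong signals, where $p$ is the dimension, $d\ge3$ the order and $n$ the horizon.
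\end{abstract}

\section{Introduction}

A tensor is a natural table of outcomes when a decision has several components. An advertiser, for instance, may have to settle on an audience, an offer and a channel together. The combinations are too many to try one by one, but their mean rewards often depend on a few latent factors. \citet{zhou} formalized this situation as a bandit whose arms are the entries of an unknown order-$d$ tensor $\cX\in\RR^{p\times\cdots\times p}$ of Tucker rank $(r,\ldots,r)$.

Their \texttt{tensor elimination} algorithm estimates the singular subspaces of $\cX$ from random pulls, and then discards arms in phases by means of ridge regression. Let $\sigma_j$ be the smallest nonzero singular value of the mode-$j$ matricization of $\cX$. Their Theorem~1 asserts that, with probability at least $1-dp^{-10}-1/n$, the regret after $n$ steps obeys
\begin{equation}\label{eq:original}
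\mathrm R_n\le C\Big(r^{\frac d2}p^{\frac d2}+(n\delta)^{\frac2{d+2}}+\sqrt{p^{d-1}n}\,\log(np^d)\Big),
\qquad
\delta=\frac{r^d\,(p^{d+1}\log p)^{d/2}}{\prod_{j=1}^d\sigma_j}.
\end{equation}

In this article we analyze the algorithm from first principles. Table~\ref{tab} compares the two proofs. The largest saving is in the completion step, where the original proof invokes the analysis of spectral initialization and power iteration by \citet{xia}. The regret depends on that step only through a Frobenius error bound, and least squares attains this bound by one Chernoff estimate on a grid. Our theorem covers every estimator with this accuracy. For least squares, nothing is left to a citation, although we make no claim that it can be computed efficiently.

\begin{table}[h]
\centering\small
\begin{tabular}{|p{2.7cm}|p{6.3cm}|p{5.7cm}|}
\hline
Ingredient & \citet{zhou} & This article\\\hline
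Completion & Corollary 2 of \citet{xia}, with spikiness and a minimum sample size & A Chernoff bound and a union bound, with neither condition\\\hline
Subspace error & Rotation, Kronecker identities and a bound on the core tensor & One projection, applied mode by mode\\\hline
Elimination & Lemmas 5, 7 and 8 of \citet{valko}, and the elliptical potential lemma & A scalar tail bound and Hadamard's inequality\\\hline
\end{tabular}
\caption{What the two regret analyses use.}\label{tab}
\end{table}

We do not prove \eqref{eq:original} for every tensor, because it is false in that generality. Display (S2) of the original proof bounds the norm of the core tensor by $r^{d/2}$. That norm equals the Frobenius norm of $\cX$, which the assumptions allow to be as large as $p^{d/2}$. Theorem~\ref{thm:main} establishes the bound for all tensors once $\delta$ is replaced by
\begin{equation}\label{eq:gamma}
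\gamma=\frac{\smin}{r^{d/2}}\,\delta,\qquad \smin=\min_j\sigma_j .
\end{equation}
Whenever the step in (S2) is valid, we have $\gamma\le\delta$ and recover \eqref{eq:original}. We also recover it for signals as strong as those in the simulations of \citet{zhou}. Between these two regimes, Theorem~\ref{thm:lower} gives a counterexample to \eqref{eq:original} on which the corrected bound is attained up to logarithms.

Two lines of research are close to ours. The first concerns structured bandits. The elimination scheme comes from \citet{valko}, and our treatment of it condenses theirs. Bounding the largest width by a log-determinant is also familiar from Gaussian process bandits \citep{contal,li}. The two-level penalty and its tuning are due to \citet{jun}, as is the idea of multiplying the subspace errors of different modes. \citet{shi} extend that idea to general tensor actions, taking the estimation error as a hypothesis. The residual bounds in these two papers carry the spectral or Frobenius norm of the parameter, where ours carries $\smin$. Other tensor bandit models, with nonlinear links and a different notion of rank, are studied by \citet{yi} and \citet{liu}.

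The second line concerns low-rank estimation. Constrained least squares and likelihood estimators for tensors appear in \citet{ghadermarzy} and \citet{lee20,lee23}. Our proof of Lemma~\ref{lem:ls} combines two known devices: covering low-rank tensors through their Tucker factors \citep{mu,rauhut}, and letting the quadratic part of the squared loss absorb the noise \citep[see, e.g.,][]{liang}. We claim no novelty for the resulting estimation rate.

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:bandits} describes the algorithm and states the results. The supplement contains the proofs.

\section{Notation and Tensor Algebra}\label{sec:notation}

Throughout, $d,p,n\ge2$ and $1\le r\le p$. We identify order-$d$ tensors with vectors in $\RR^{p^d}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of the entries of a vector, matrix or tensor, and $\|\cdot\|_\infty$ the largest absolute entry. We put $\|x\|_V^2=x^\top Vx$ and write $\circ$ for the outer product. The notation $\tilde{\cO}$ hides logarithmic factors.

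A mode-$j$ fiber of a tensor $\cZ$ is a vector obtained by fixing all indices but the $j$th. The matricization $\cM_j(\cZ)$ has these fibers as columns, and $\cZ\times_jB$ results from applying the matrix $B$ to each of them. We say that $\cZ$ has rank at most $r$ if every $\cM_j(\cZ)$ does. Expanding $\cZ$ in orthonormal bases $U_j$ of the column spaces of the $\cM_j(\cZ)$ gives the Tucker decomposition \citep{kolda}
\begin{equation}\label{eq:tucker}
\cZ=\cS\times_1U_1\cdots\times_dU_d,\qquad \|\cS\|=\|\cZ\|.
\end{equation}

\section{Tensor Bandits}\label{sec:bandits}

The arms are the $p^d$ standard basis vectors of $\RR^{p^d}$. At step $t$ the agent selects an arm $\cA_t$ and sees $y_t=\langle\cX,\cA_t\rangle+\epsilon_t$. If $\cA^*$ is an arm of largest mean, the cumulative regret is
\[
\mathrm R_n=\sum_{t=1}^n\langle\cX,\cA^*-\cA_t\rangle .
\]

\subsection{Tensor Elimination}

The algorithm begins with $T=s_1+n_1$ random pulls, of which $s_1$ are called initialization and $n_1$ exploration. From these it computes an estimate $\hat\cX$ of rank at most $r$. Let $\hat U_j$ be a $p\times r$ matrix with orthonormal columns whose span contains the columns of $\cM_j(\hat\cX)$. Define
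\begin{equation}\label{eq:Q}
Q_j=I-\hat U_j\hat U_j^\top,\qquad Q\cZ=\cZ\times_1Q_1\cdots\times_dQ_d,\qquad \Lambda=\lambda_1(I-Q)+\lambda_2Q .
\end{equation}
The map $Q$ is an orthogonal projection, and its kernel has dimension
\[
q=p^d-(p-r)^d\le drp^{d-1}.
\]
When $\hat\cX$ is accurate, $Q\cX$ is small, so a heavy penalty $\lambda_2$ causes little bias.

\begin{algorithm}[h]
\caption{\texttt{Tensor elimination} \citep{zhou}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $n,s_1,n_1,r,\lambda_1,\lambda_2,\xi$. Break ties by a fixed rule, and stop after $n$ pulls in total.
\STATE Pull $T=s_1+n_1$ arms, each uniformly at random and independently of the past.
\STATE Compute $\hat\cX$, form $\Lambda$ by \eqref{eq:Q}, and let $\mathbb A_1$ contain all arms.
\FOR{phases $k=1,2,\ldots$}
\STATE Set $V=\Lambda$.
\STATE Repeat $2^{k-1}$ times: pull $\cA_t\in\argmax_{a\in\mathbb A_k}\|a\|_{V^{-1}}$ and add $\cA_t\cA_t^\top$ to $V$.
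\STATE Set $\hat\beta=V^{-1}\sum_ty_t\cA_t$, summing over this phase only.
\STATE Let $\mathbb A_{k+1}$ consist of those $a\in\mathbb A_k$ with
\[
\langle\hat\beta,a\rangle+\xi\|a\|_{V^{-1}}\ge\max_{a'\in\mathbb A_k}\big(\langle\hat\beta,a'\rangle-\xi\|a'\|_{V^{-1}}\big).
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\citet{zhou} write Algorithm~\ref{alg} in an orthonormal basis that diagonalizes $\Lambda$. This changes no inner product or width, and hence no decision. Their two blocks $\beta_{1:q}$ and $\beta_{(q+1):p^d}$ are the coordinates of $(I-Q)\cX$ and $Q\cX$. As in their analysis, the ridge penalty is quadratic.

\subsection{Regret Analysis of Tensor Elimination}

We use two assumptions.

\begin{assumption}[Sub-Gaussian noise]\label{as:noise}
Given the past and $\cA_t$, the conditional expectation of $e^{\lambda\epsilon_t}$ is at most $e^{\lambda^2/2}$ for all $\lambda\in\RR$.
\end{assumption}

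\begin{assumption}[Bounded low-rank rewards]\label{as:rank}
The tensor $\cX\ne0$ has rank at most $r$ and $\|\cX\|_\infty\le1$. Moreover, $r^{d-1}\le c_0p$ for a constant $c_0$.
\end{assumption}

\citet{zhou} assume in addition that $p^{d/2}\|\cX\|_\infty/\|\cX\|=\cO(1)$ and that $s_1=C_0r^{(d-2)/2}p^{d/2}$ with $C_0$ large. The next lemma needs neither condition.

\begin{lemma}\label{lem:ls}
Under Assumptions \ref{as:noise}--\ref{as:rank}, take any number $T\ge1$ of uniform pulls. Let $\hat\cX$ minimize $\sum_{t\le T}(y_t-\langle\cZ,\cA_t\rangle)^2$ over the compact set of tensors $\cZ$ of rank at most $r$ with $\|\cZ\|_\infty\le1$. There is a constant $C_1=C_1(d,c_0)$ such that
\begin{equation}\label{eq:accuracy}
\PP\big(\|\hat\cX-\cX\|\le\eta\big)\ge1-p^{-10},\qquad \eta=C_1\sqrt{\frac{rp^{d+1}\log p}{T}} .
\end{equation}
\end{lemma}

We keep the penalties and the confidence multiplier of the original analysis:
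\begin{gather}
0<\lambda_1\le p^{-d},\qquad L=\log(1+n/\lambda_1),\qquad \lambda_2=\frac n{qL},\label{eq:lambda}\\
\xi=\xi_0+\sqrt{\lambda_1}\,\|(I-Q)\cX\|+\sqrt{\lambda_2}\,\|Q\cX\|,\qquad \xi_0=2\sqrt{14\log(2np^d\log n)}.\label{eq:xi}
\end{gather}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:noise}--\ref{as:rank}, run Algorithm~\ref{alg} with \eqref{eq:lambda}--\eqref{eq:xi} and any integers $s_1\ge0$, $n_1\ge1$. Let $\hat\cX$ be the estimator of Lemma~\ref{lem:ls}, or any other estimator of rank at most $r$ that satisfies \eqref{eq:accuracy}. With probability at least $1-p^{-10}-1/n$,
\begin{equation}\label{eq:main}
\mathrm R_n\le C\Big(s_1+n_1+n\gamma\,n_1^{-d/2}+\sqrt{qLn\log(np^d)}\Big),
\end{equation}
where $\gamma$ is given by \eqref{eq:gamma} and $C$ depends only on $d$ and $C_1$. In particular, the choice $n_1=\lceil(n\gamma)^{2/(d+2)}\rceil$ gives
\[
\mathrm R_n\le 2C\Big(s_1+(n\gamma)^{\frac2{d+2}}+\sqrt{qLn\log(np^d)}\Big).
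\]
\end{theorem}

To compare this with \eqref{eq:original}, we adopt three conventions from the original proof. First, that proof bounds $q$ by a constant times $p^{d-1}$, so the constant on the last term of \eqref{eq:original} includes a factor $\sqrt{dr}$. Second, it treats $L$ as $\cO(\log(np^d))$, which is correct for $\lambda_1=p^{-d}$, for example. Third, it takes $n_1=(n\delta)^{2/(d+2)}$, although the theorem statement omits the exponent on $\delta$.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, let $s_1=\cO(r^{d/2}p^{d/2})$ and $L=\cO(\log(np^d))$. Each conclusion below holds with probability at least $1-p^{-10}-1/n$.
\begin{enumerate}
\item[(a)] If $\smin=\cO(r^{d/2})$ and $n_1=\lceil(n\delta)^{2/(d+2)}\rceil$, then \eqref{eq:original} holds.
\item[(b)] If $\smin=\Omega(p^{d/(d-1)})$ and $n_1=\lceil(n\gamma)^{2/(d+2)}\rceil$, then \eqref{eq:original} holds even without its middle term.
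\end{enumerate}
\end{corollary}

Since $\smin\le\|\cX\|$, part (a) includes every tensor whose core has norm $\cO(r^{d/2})$, as the original proof requires. Part (b) includes the scaling $\smin\asymp p^{d/2}$ for all $d\ge3$. For fixed rank it yields $\tilde{\cO}(p^{d/2}+p^{(d-1)/2}n^{1/2})$ at every horizon.

\begin{remark}\label{rem:xi}
The multiplier \eqref{eq:xi} involves unknown norms. Given a known bound $\bar\gamma\ge\gamma$, one may instead use $\xi=\xi_0+1+\sqrt{\lambda_2}\,C_1^d\bar\gamma n_1^{-d/2}$. The same proof gives \eqref{eq:main} with $\bar\gamma$ in place of $\gamma$.
\end{remark}

\begin{remark}
\citet{zhou} compute $\hat\cX$ by the polynomial-time method of \citet{xia}, and \eqref{eq:accuracy} is the guarantee they quote for it. Theorem~\ref{thm:main} applies to that method whenever this guarantee holds. We do not reprove the guarantee, whose derivation in \citet{xia} has sample size requirements involving $\smin$ and the condition number.
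\end{remark}

\subsection{Necessity of the Correction}

The next result shows that the factor $\smin$ in \eqref{eq:gamma} reflects the behavior of the algorithm itself. It plays no part in the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
Let $d=3$, $r=2$ and $n=\lfloor p^{8/3}/\log^3p\rfloor$, where $p\to\infty$ through multiples of $3$, and let the noise be independent standard Gaussian. There is a family of tensors satisfying Assumption~\ref{as:rank} and $p^{3/2}\|\cX\|_\infty/\|\cX\|=\cO(1)$, all with the same singular values and with $\sigma_j\asymp p$, that has the following property.

Fix any length $T$ and any rule for computing $\hat U_1,\hat U_2,\hat U_3$ from the first $T$ observations. Run Algorithm~\ref{alg} with \eqref{eq:lambda}--\eqref{eq:xi} and $\lambda_1=p^{-3}$. Then for some member of the family, $\mathrm R_n\ge n/3$ with probability $1-o(1)$.
\end{theorem}

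On this family the right side of \eqref{eq:original} is $\cO(p^{7/3})$, while the regret is of order $p^{8/3}/\log^3p$. The corrected term $(n\gamma)^{2/5}$ is $\cO(p^{8/3})$. Thus, for $d=3$, no smaller power of $\smin$ can be used in \eqref{eq:gamma}. We leave open whether a different algorithm, or narrower intervals, can attain \eqref{eq:original} for all tensors.

\begin{thebibliography}{99}\small

\bibitem[Contal et~al.(2013)]{contal}
Contal, E., Buffoni, D., Robicquet, A., and Vayatis, N. (2013), ``Parallel Gaussian process optimization with upper confidence bound and pure exploration,'' in \textit{ECML PKDD}.

\bibitem[Ghadermarzy et~al.(2017)]{ghadermarzy}
Ghadermarzy, N., Plan, Y., and Y{\i}lmaz, \"O. (2017), ``Near-optimal sample complexity for convex tensor completion,'' arXiv:1711.04965.

\bibitem[Jun et~al.(2019)]{jun}
Jun, K.-S., Willett, R., Wright, S., and Nowak, R. (2019), ``Bilinear bandits with low-rank structure,'' in \textit{International Conference on Machine Learning}, 3163--3172.

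\bibitem[Kolda and Bader(2009)]{kolda}
Kolda, T. and Bader, B. (2009), ``Tensor decompositions and applications,'' \textit{SIAM Review}, 51, 455--500.

\bibitem[Lee and Wang(2020)]{lee20}
Lee, C. and Wang, M. (2020), ``Tensor denoising and completion based on ordinal observations,'' in \textit{International Conference on Machine Learning}.

\bibitem[Lee and Wang(2023)]{lee23}
Lee, C. and Wang, M. (2023), ``Statistical and computational rates in high rank tensor estimation,'' arXiv:2304.04043.

\bibitem[Li and Scarlett(2021)]{li}
Li, Z. and Scarlett, J. (2021), ``Gaussian process bandit optimization with few batches,'' arXiv:2110.07788.

\bibitem[Liang et~al.(2015)]{liang}
Liang, T., Rakhlin, A., and Sridharan, K. (2015), ``Learning with square loss: localization through offset Rademacher complexity,'' in \textit{Conference on Learning Theory}.

\bibitem[Liu et~al.(2026)]{liu}
Liu, Z., Kang, Y., and Lee, T. C. M. (2026), ``Low-rank single-index bandits with unknown links: from matrices to tensors,'' arXiv:2609.33025.

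\bibitem[Mu et~al.(2013)]{mu}
Mu, C., Huang, B., Wright, J., and Goldfarb, D. (2013), ``Square deal: lower bounds and improved relaxations for tensor recovery,'' arXiv:1307.5870.

\bibitem[Rauhut et~al.(2016)]{rauhut}
Rauhut, H., Schneider, R., and Stojanac, \v Z. (2016), ``Low rank tensor recovery via iterative hard thresholding,'' arXiv:1602.05217.

\bibitem[Shi et~al.(2023)]{shi}
Shi, C., Shen, C., and Sidiropoulos, N. D. (2023), ``On high-dimensional and low-rank tensor bandits,'' arXiv:2305.03884.

\bibitem[Tsybakov(2009)]{tsybakov}
Tsybakov, A. B. (2009), \textit{Introduction to Nonparametric Estimation}, Springer.

\bibitem[Valko et~al.(2014)]{valko}
Valko, M., Munos, R., Kveton, B., and Koc\'ak, T. (2014), ``Spectral bandits for smooth graph functions,'' in \textit{International Conference on Machine Learning}, 46--54.

\bibitem[Xia et~al.(2021)]{xia}
Xia, D., Yuan, M., and Zhang, C.-H. (2021), ``Statistically optimal and computationally efficient low rank tensor completion from noisy entries,'' \textit{The Annals of Statistics}, 49, 76--99.

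\bibitem[Yi et~al.(2023)]{yi}
Yi, Q., Yang, Y., Tang, S., Liu, J., and Wang, Y. (2023), ``Efficient generalized low-rank tensor contextual bandits,'' arXiv:2311.01771.

\bibitem[Zhou et~al.(2025)]{zhou}
Zhou, J., Hao, B., Wen, Z., Zhang, J., and Sun, W. W. (2025), ``Stochastic low-rank tensor bandits for multi-dimensional online decision making,'' \textit{Journal of the American Statistical Association}, 120, 198--211. Statements and numbering here refer to arXiv:2007.15788, first posted in 2020.

\end{thebibliography}

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\noindent
Sections~\ref{sec:pfmain} and~\ref{sec:pfls} form the entire proof of the regret bound. Section~\ref{sec:pflower} gives the counterexample, and Section~\ref{sec:pfcor} derives Corollary~\ref{cor}.

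\section{Proofs of Main Theorems}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pfmain}

Each pull costs at most $2$, so we may assume $T<n$. Condition on the first $T$ observations, and suppose that $\|\hat\cX-\cX\|\le\eta$. Steps 2--4 remain valid if $\xi$ exceeds the value in \eqref{eq:xi}, which covers Remark~\ref{rem:xi}.

\medskip\noindent\textbf{Step 1: the residual.}
Write $M_j=\cM_j(\cX)$. Because $Q_j\cM_j(\hat\cX)=0$,
\[
\|Q_jM_j\|=\|Q_j\cM_j(\cX-\hat\cX)\|\le\eta .
\]
Every $v$ in the column space of $M_j$ equals $M_jz$ for some $z$ with $\|z\|\le\|v\|/\sigma_j$. Hence $\|Q_jv\|\le(\eta/\sigma_j)\|v\|$.

Apply $Q_1,\ldots,Q_d$ to $\cX$ one at a time, starting with a mode that attains $\smin$. The first application leaves a tensor of norm at most $\eta$. Multiplication along other modes only forms linear combinations of the mode-$j$ fibers, so these still lie in the column space of $M_j$ when $Q_j$ is applied. Each later application therefore multiplies the norm by at most $\eta/\sigma_j$, and
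\begin{equation}\label{eq:residual}
\|Q\cX\|\le\frac{\smin\,\eta^d}{\prod_j\sigma_j}\le C_1^d\,\gamma\,n_1^{-d/2}.
\end{equation}

\medskip\noindent\textbf{Step 2: the confidence intervals.}
Consider a completed phase with final matrix $V$. For an arm $a$, put $x=V^{-1}a$. With sums taken over the phase,
\begin{equation}\label{eq:error}
\langle\hat\beta-\cX,a\rangle=\sum_t\epsilon_t\langle x,\cA_t\rangle-x^\top\Lambda\cX,
\qquad
\|a\|_{V^{-1}}^2=\sum_t\langle x,\cA_t\rangle^2+\|x\|_\Lambda^2 .
\end{equation}
All pulls of a phase are determined when it begins. By Assumption~\ref{as:noise} and the Chernoff bound,
\begin{equation}\label{eq:noise}
\Big|\sum_t\epsilon_t\langle x,\cA_t\rangle\Big|\le\xi_0\|a\|_{V^{-1}}
\end{equation}
fails with probability at most $2e^{-\xi_0^2/2}\le1/(n^2p^d)$. So with probability at least $1-1/n$ it holds for all arms and all completed phases, and we work on this event. The Cauchy--Schwarz inequality gives
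\[
|x^\top\Lambda\cX|\le\|x\|_\Lambda\|\cX\|_\Lambda\le(\xi-\xi_0)\|a\|_{V^{-1}} .
\]
Thus every interval $\langle\hat\beta,a\rangle\pm\xi\|a\|_{V^{-1}}$ contains $\langle\cX,a\rangle$.

\medskip\noindent\textbf{Step 3: the widths.}
Let phase $k$ be completed, with length $m\le n$, and put $w=\max_{a\in\mathbb A_k}\|a\|_{V^{-1}}$ at its end. Widths only decrease within a phase and the widest arm is always chosen, so each arm had width at least $w$ when it was pulled. By the identity $\det(V+aa^\top)=(1+\|a\|_{V^{-1}}^2)\det V$, each pull multiplied the determinant by at least $1+w^2$.

Take an orthonormal basis whose first $q$ vectors span the kernel of $Q$. In this basis the diagonal entries $\tau_i$ of $V-\Lambda$ are nonnegative and sum to $m$. The determinant of a positive definite matrix is at most the product of its diagonal entries (Hadamard's inequality), so
\[
(1+w^2)^m\le\frac{\det V}{\det\Lambda}\le\prod_{i\le q}\Big(1+\frac{\tau_i}{\lambda_1}\Big)\prod_{i>q}\Big(1+\frac{\tau_i}{\lambda_2}\Big)\le e^{qL+n/\lambda_2}=e^{2qL}.
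\]
It follows that $\min(1,w^2)\le2\log(1+w^2)\le4qL/m$.

\medskip\noindent\textbf{Step 4: the regret.}
By Step 2, the arm $\cA^*$ is never eliminated, and the mean of any arm surviving the phase of Step 3 is within $4\xi w$ of optimal. The gap is also at most $2\le4\xi$, so it is at most $4\xi\min(1,w)\le8\xi\sqrt{qL/m}$. The next phase has at most $2m$ pulls. The random pulls and the first phase together cost at most $2T+2$. Summing over the powers of two $m\le n$ gives
\[
\mathrm R_n\le2T+2+16\xi\sum_m\sqrt{qLm}\le2T+2+56\,\xi\sqrt{qLn}.
\]

Finally, $\sqrt{\lambda_1}\|\cX\|\le1$ and $\sqrt{\lambda_2qLn}=n$, so \eqref{eq:xi} yields
\[
\xi\sqrt{qLn}\le(\xi_0+1)\sqrt{qLn}+n\|Q\cX\| .
\]
Inserting \eqref{eq:residual} proves \eqref{eq:main}. The excluded events have total probability at most $p^{-10}+1/n$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:pflower}

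Let $p$ be large and put $\theta=p^{-1/3}\log p$. Split $\RR^p$ into three blocks of length $\ell=p/3$. For $z\in\{\pm1\}^\ell$, define
\[
g=(1,\tfrac12,\ldots,\tfrac12;\ \bm0;\ \bm0),\qquad h=(\bm0;\ \bm1;\ \theta z),\qquad
\cX_z=g\circ g\circ g+p^{-1/2}\,h\circ h\circ h .
\]
The vectors $g$ and $h$ have disjoint supports. Each matricization therefore has the two nonzero singular values $\|g\|^3\asymp p^{3/2}$ and $p^{-1/2}\|h\|^3\asymp p$, neither depending on $z$. One arm has mean $1$, and all other means lie in $[-\frac12,\frac12]$. So the family satisfies the stated conditions.

The random pulls hit the best arm with probability at most $n/p^3=o(1)$. This settles the case $T\ge n$, so assume $T<n$. We draw $z$ uniformly at random. It suffices to prove the claim for this random $z$, since some fixed $z$ does at least as badly as the average.

\medskip\noindent\textbf{Step 1: every estimator leaves a large residual.}
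Let $W_j\subset\RR^\ell$ be spanned by the third blocks of the two columns of $\hat U_j$. Choose a unit vector $v_j\perp W_j$ with $\langle v_j,z\rangle=\mathrm{dist}(z,W_j)$. The vector $(\bm0;\bm0;v_j)$ is fixed by $Q_j$ and orthogonal to $g$. Pairing $\cX_z$ with the outer product of these three vectors gives
\[
b:=\|Q\cX_z\|\ge p^{-1/2}\theta^3\prod_{j=1}^3\mathrm{dist}(z,W_j).
\]
Let $E$ be the event that $\mathrm{dist}(z,W_j)^2<\ell/2$ for some $j$. Outside $E$ we have $b\ge6^{-3/2}\log^3p$.

We bound the probability of $E$ by Fano's method \citep[see][Chapter 2]{tsybakov}. Let $\PP$ be the joint law of $z$ and the first $T$ observations. Let $\PP_0$ be their law when the observations come instead, independently of $z$, from the tensor $\cX_0$ defined with $h=(\bm0;\bm1;\bm0)$. On $E$, one of the at most six vectors $e$ in chosen orthonormal bases of the $W_j$ satisfies $|\langle e,z\rangle|>\sqrt\ell/2$. Hoeffding's inequality gives $\PP_0(E)\le12e^{-\ell/8}$. Since $\|\cX_z-\cX_0\|_\infty\le\theta p^{-1/2}$, the data processing inequality gives
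\[
\PP(E)\log\frac1{\PP_0(E)}-\log2\le\mathrm{KL}(\PP\,\|\,\PP_0)\le\frac{n\theta^2}{2p}\le\frac p{2\log p}.
\]
Hence $\PP(E)=o(1)$. We may now assume that $b\ge1000$ and that \eqref{eq:noise} holds for all arms and completed phases.

\medskip\noindent\textbf{Step 2: while all arms are active, none is pulled often.}
Here $\lambda_2\asymp p^{2/3}/\log^4p$, so $\lambda_1\le1\le\lambda_2$. Consider a phase in which all arms are active. At any moment, $N=V-\Lambda$ is the diagonal matrix of the pull counts $N_a$ in this phase. From $\lambda_1I+N\preceq V\preceq\lambda_2I+N$ we get
\[
\frac1{\lambda_2+N_a}\le\|a\|_{V^{-1}}^2\le\frac1{\lambda_1+N_a}.
\]
As $n<p^3$, some arm is always unpulled, and it is wider than any arm with $N_a>\lambda_2$. Therefore $N_a\le\lambda_2+1\le2\lambda_2$ throughout the phase.

\medskip\noindent\textbf{Step 3: such a phase eliminates nothing.}
Write $\cZ=Q\cX_z$. Since $\|\cZ\|=b$, all arms but at most one satisfy $|\langle\cZ,a\rangle|\le3b/4$. For such an arm, at the end of the phase, put
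\[
x=V^{-1}a,\qquad u=\Lambda x,\qquad v=Nx,\qquad \omega=\sqrt{\lambda_2}\,\|a\|_{V^{-1}} .
\]
Then $u+v=a$. The bounds $\Lambda\preceq\lambda_2I$ and $N\preceq2\lambda_2I$ give $\|u\|^2+\|v\|^2/2\le\omega^2$. There are two cases.
\begin{enumerate}
\item If $\|v\|\le0.1$, then $|\langle u,\cZ\rangle|\le0.85\,b$ and $\omega\ge\|u\|\ge0.9$.
\item If $\|v\|>0.1$, then $\|u\|\le11\|v\|$, so $\omega^2\ge(\|u\|+\|v\|/50)^2$. Thus $\omega\ge\|u\|+1/500$, while $|\langle u,\cZ\rangle|\le\|u\|b$.
\end{enumerate}
In both cases $|x^\top\Lambda\cZ|\le\omega b-b/500\le\omega b-2$. The rest of the bias satisfies
\[
|x^\top\Lambda(I-Q)\cX_z|\le\sqrt{\lambda_1}\,\|(I-Q)\cX_z\|\,\|a\|_{V^{-1}} .
\]
Combining these with \eqref{eq:error} and \eqref{eq:noise}, we obtain
\[
|\langle\hat\beta-\cX_z,a\rangle|\le\xi\|a\|_{V^{-1}}-2 .
\]
So the confidence interval of $a$ contains $[-1,1]$. The interval of the exceptional arm, if there is one, contains that arm's mean, which lies in $[-1,1]$. All intervals thus share a point, and no arm is eliminated.

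By induction, all arms stay active in every phase. Step 2 then shows that the best arm is pulled at most $2\lambda_2(1+\log_2n)=o(n)$ times. Every other pull costs at least $1/2$, so $\mathrm R_n\ge n/3$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:ls}}\label{sec:pfls}

For a tensor $\cD$, write $D_t=\langle\cD,\cA_t\rangle$. The squared loss of $\cX+\cD$ minus that of $\cX$ is
\[
G(\cD)=\sum_{t\le T}(D_t^2-2\epsilon_tD_t).
\]
This function is convex, with $G(0)=0$ and $G(\hat\cX-\cX)\le0$. If $\|\hat\cX-\cX\|>\eta$, then shrinking $\hat\cX-\cX$ produces a point with $G\le0$ in
\[
K=\big\{\cD:\ \cD\text{ has rank at most }2r,\ \ \|\cD\|_\infty\le2,\ \ \|\cD\|=\eta\big\}.
\]
It is therefore enough to show that $G>0$ on $K$ with probability at least $1-p^{-10}$. Let $C_1\ge1$, and put $H=T\eta^2/p^d=C_1^2\,rp\log p$.

\medskip\noindent\textbf{Step 1: one tensor.}
Fix $\cD\in K$. Assumption~\ref{as:noise} and $|D_t|\le2$ give
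\[
\EE\big[e^{-(D_t^2-2\epsilon_tD_t)/4}\,\big|\,\text{past},\cA_t\big]\le e^{-D_t^2/8}\le1-D_t^2/16 .
\]
The average of $D_t^2$ over the uniform arm $\cA_t$ is $\eta^2/p^d$. Successive conditioning gives $\EE e^{-G(\cD)/4}\le e^{-H/16}$, and by Markov's inequality
\begin{equation}\label{eq:chernoff}
\PP\big(G(\cD)\le H/8\big)\le e^{-H/32}.
\end{equation}

\medskip\noindent\textbf{Step 2: a grid.}
Apply \eqref{eq:tucker} to $\cD/\eta$ and pad with zeros. This describes each $\cD\in K$ by $\nu=(2r)^d+2drp$ parameters in $[-1,1]$, and Assumption~\ref{as:rank} gives $\nu\le(2^dc_0+2d)rp$. Each entry of $\cD/\eta$ is a sum of $(2r)^d$ products of $d+1$ parameters. Changing each parameter by at most $h$ within $[-1,1]$ therefore moves $\cD$ by at most $\eta\,p^{d/2}(d+1)(2r)^dh$.

Choose $h$ so that this distance equals $\rho\eta$, where $\rho=p^{-d-5}/64$. Cut $[-1,1]^\nu$ into cubes of side at most $h$, and keep one member of $K$ from each occupied cube. The resulting set $K_0\subset K$ comes within $\rho\eta$ of every point of $K$, and
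\[
\log|K_0|\le\nu\log\lceil2/h\rceil\le C'rp\log p ,
\]
where $C'$ depends only on $d$ and $c_0$. Take $C_1^2=32(C'+11)$. By \eqref{eq:chernoff} and a union bound, $G>H/8$ on $K_0$ except with probability $p^{-11}\le p^{-10}/2$.

\medskip\noindent\textbf{Step 3: rounding.}
The noise has conditional mean zero and variance at most one, so $\cW=\sum_{t\le T}\epsilon_t\cA_t$ satisfies $\EE\|\cW\|^2\le T$. Hence $\|\cW\|\le2p^5\sqrt T$ except with probability $p^{-10}/4$. On this event, any $\cD,\cD'\in K$ with $\|\cD-\cD'\|\le\rho\eta$ satisfy
\[
|G(\cD)-G(\cD')|\le2\rho T\eta^2+2\rho\eta\|\cW\|\le6\rho p^5T\eta^2=\frac{6H}{64}<\frac H8 ,
\]
where we used $\eta\sqrt T\ge1$. Together with Step 2, this gives $G>0$ on all of $K$. \hfill$\blacksquare$

\section{Proof of Corollary \ref{cor}}\label{sec:pfcor}

The last term of \eqref{eq:main} is $\cO\big(\sqrt{drp^{d-1}n}\,\log(np^d)\big)$. In case (a), $\gamma=\cO(\delta)$, so $n_1+n\gamma n_1^{-d/2}=\cO\big(1+(n\delta)^{2/(d+2)}\big)$, as required.

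In case (b), put $u=rp^{d-1}\log p$. Then $\gamma\le(rp^{d+1}\log p)^{d/2}/\smin^{d-1}=\cO(u^{d/2})$. If $n\ge u$, then
\[
(n\gamma)^{\frac2{d+2}}=\cO\big(n^{\frac2{d+2}}u^{\frac d{d+2}}\big)=\cO(\sqrt{nu}).
\]
If $n<u$, then $\mathrm R_n\le2n\le2\sqrt{nu}$. In either case the last term of \eqref{eq:original} absorbs $\sqrt{nu}$. \hfill$\blacksquare$

\end{document}
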